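\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[bookmarks=false]{hyperref}
\usepackage{parskip}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\m}{\mathbf{m}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Br}{\gamma_{\mathrm{Br}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{mainresult}{Main Result}

\title[Noising-Denoising and a Truncated Cram\'er Problem]{Noising-Denoising Rates for Schr\"odinger Bridges and a Truncated Cram\'er Problem}
\author{Claude}
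\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mulcahy approximates the Ornstein-Uhlenbeck Schr\"odinger bridge at large temperature $T$ by noising for time $T/2$, applying the Brenier map, and denoising. We ask how accurate the endpoint law can become when the Brenier map is replaced by an arbitrary map or coupling. For marginals with bounded, compactly supported densities, the smallest symmetric relative entropy lies between constant multiples of $e^{-n_+T}$ and $e^{-n_-T}$. The even integers $n_-\le n_+$ are the degrees at which a Gaussian deconvolution moment problem loses strict positivity and positivity. They coincide for all but a discrete set of dilations of any given pair of marginals, and the rate is then exact. They are always finite, and every even value occurs. The Brenier map has optimal order when the sum of the two covariance matrices has an eigenvalue above $2$, and is exponentially suboptimal when all its eigenvalues are below $2$. For marginals with identity covariance, the optimal exponent is the order of the first non-Gaussian central moment.
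\end{abstract}
\maketitle

\section{Introduction}
Two diffusion models, one for a distribution $\mu$ and one for a distribution $\nu$, can be joined into a coupling of $\mu$ and $\nu$. A sample of $\mu$ is noised, converted into a noisy sample of $\nu$, and denoised. Mulcahy \cite{Mul26} showed that this procedure approximates a Schr\"odinger bridge when the conversion is done by optimal transport. This note determines how much can be gained from a better conversion.

The noising process is
\begin{align}\label{eq:OU}\tag{OU}
dX_t=-\tfrac12X_t\,dt+dB_t ,
\end{align}
with stationary measure $\m=N(0,\Id)$, semigroup $R_t$, and transition densities $r_t$ with respect to $\m$. Put $\rho=d\mu/d\m$ and $\sigma=d\nu/d\m$. As in \cite{Mul26}, both are assumed bounded and compactly supported. Among path measures on $[0,T]$ with endpoint marginals $\mu$ and $\nu$, the \textbf{Schr\"odinger bridge} $P^T$ has the least relative entropy $H$ with respect to stationary \eqref{eq:OU}. We write $\pi^T$ for the joint law of its two endpoints.

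By \cite[Theorem 2]{Mul26}, noising for time $T/2$, applying the Brenier map, and denoising gives a process within $O(e^{-T/2})$ of $P^T$ in symmetric relative entropy. The same bound follows for the endpoint law. A Gaussian example in that paper has endpoint error $O(e^{-2T})$, which leaves the true endpoint rate open.

\textbf{Midpoint couplings.} Let $\Gamma_T$ be the set of all couplings of $R_{T/2}^*\mu$ and $R_{T/2}^*\nu$. Given $\gamma\in\Gamma_T$, noise a sample of $\mu$ to obtain $Z$, draw $W$ from $\gamma(\cdot\,|Z)$, and denoise $W$ by sampling from the posterior under $\nu$. The first and last points have joint law $q_\gamma=h_\gamma\,\mu\otimes\nu$, where
\begin{align}\label{eq:hgamma}
h_\gamma(x,y)=\int\frac{r_{T/2}(x,z)}{R_{T/2}\rho(z)}\,\frac{r_{T/2}(y,w)}{R_{T/2}\sigma(w)}\,\gamma(dz\,dw).
\end{align}
The construction of \cite{Mul26} uses the Brenier coupling, denoted $\Br$. We study
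\begin{align*}
J_T(\gamma):=H(q_\gamma|\pi^T)+H(\pi^T|q_\gamma),\qquad \cE(T):=\inf_{\gamma\in\Gamma_T}J_T(\gamma).
\end{align*}

\textbf{The moment problem.} Let $X\sim\mu$ and $Y\sim\nu$ be independent. Put $V=Y-X$ and $M_V(\xi)=\E e^{\ip{\xi}{V}}$. Suppose that a random vector $D$, independent of $V$, satisfied
\begin{align}\label{eq:cramer}
D+V\sim N(0,2\Id).
\end{align}
For every polynomial $p$, the expectation of $p(D)$ would then be
\begin{align}\label{eq:L}
\cL(p):=p(\partial_\xi)\,\frac{e^{|\xi|^2}}{M_V(\xi)}\bigg|_{\xi=0}.
\end{align}
By Cram\'er's decomposition theorem \cite{Cra36} there is no such $D$, because $V$ is not Gaussian. The functional $\cL$ is nevertheless well defined, and we record the degree at which it stops behaving like an expectation:
\begin{align*}
n_-&:=\min\{\deg p:\ p\ge0\text{ on }\R^d,\ p\ne0,\ \cL(p)\le0\},\\
n_+&:=\min\{\deg p:\ p\ge0\text{ on }\R^d,\ \cL(p)<0\}.
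\end{align*}
We call these the \textbf{Cram\'er indices} of $(\mu,\nu)$. They are even and satisfy $2\le n_-\le n_+$. We will see that they are finite.

\begin{mainresult}[Informal statement of Theorems \ref{thm:main} and \ref{thm:index}]
For marginals with bounded, compactly supported densities and all large $T$,
\[
c\,e^{-n_+T}\le\cE(T)\le C\,e^{-n_-T}.
\]
If both marginals are dilated by $\lambda>0$, then $n_-=n_+$ outside a discrete set of $\lambda$, and both indices are of order $\lambda^{-2}$ as $\lambda\to0$.
\end{mainresult}

Thus every such pair of marginals has an exponential barrier that no midpoint coupling can pass, while no single barrier serves for all pairs. We also compute the leading error of the Brenier map (Theorem \ref{thm:brenier}) and settle the case of identity covariances, where $n_-<n_+$ (Theorem \ref{thm:white}). For $\mu=\nu=\mathrm{Unif}[-\lambda,\lambda]$, these results give the following exact orders.
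\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $\lambda=2$ & $\lambda=\sqrt3$ & $\lambda=3/2$\\ \hline
Brenier map & $e^{-2T}$ & $e^{-4T}$ & $e^{-2T}$\\
best midpoint coupling & $e^{-2T}$ & $e^{-4T}$ & $e^{-6T}$
\end{tabular}
\end{center}
For other pairs with $n_-<n_+$ we have bounds but do not determine the exponent. Our constants depend on the marginals and the dimension. The couplings in the upper bound are built from the Schr\"odinger potentials, so they show what is attainable and are not proposed as an algorithm.

\subsection{Paths and Endpoints}
We measure error at the endpoints because the process-level rate of \cite{Mul26} is already forced by the noising step. Let $Q$ be any path measure that agrees on $[0,T/2]$ with \eqref{eq:OU} started from $\mu$, and put $\epsilon=e^{-T/4}$. Under $Q$, the vector $x_{T/2}-\epsilon x_0$ has law $N(0,(1-\epsilon^2)\Id)$. Under $P^T$, which is a mixture of \eqref{eq:OU} bridges, $\E[x_{T/2}|x_0,x_T]=\epsilon(x_0+x_T)/(1+\epsilon^2)$. A law with mean $a$ has relative entropy at least $|a|^2/(2t)$ with respect to $N(0,t\Id)$. Hence
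\[
H(P^T|Q)\ge\frac{\epsilon^2\,|\E Y-\epsilon^2\E X|^2}{2(1+\epsilon^2)^2}=\Big(\tfrac12|\E Y|^2+o(1)\Big)e^{-T/2}.
\]
When $\E Y\neq0$, nothing done at or after the midpoint improves this rate. One can, however, keep only the two endpoints and join them by a fresh \eqref{eq:OU} bridge. By the chain rule, the symmetric relative entropy between the resulting path measure and $P^T$ is exactly $J_T(\gamma)$.

\subsection{Related Works}
\textbf{Approximations of Schr\"odinger bridges.} The closest work is \cite{Mul26}, from which we take the construction and the assumptions. It proves sharpness of its process-level bound for equal marginals on compact manifolds, and it mentions the Kim-Milman map \cite{KM12} as a possible substitute for the Brenier map. We know of no earlier lower bound that covers all midpoint couplings. Large temperature estimates for the entropic cost and the entropic interpolation appear in \cite{CT21,CCG23}, and small temperature diffusion approximations in \cite{MP25,MP26}. Biroli and M\'ezard \cite{BM26} point out that a sample and its own noised version form an exact entropic plan. Our problem involves two prescribed data marginals.

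\textbf{Truncated moments.} Removing a Gaussian component from a moment sequence until positivity fails is a classical device for mixture models \cite{Lin89,WY20}. Curto and di Dio \cite{CdD21} study it under the name heat distance, and the dual action on nonnegative polynomials is developed in \cite{CDKM22}. Our monotonicity argument in Theorem \ref{thm:index} is of this kind. In \eqref{eq:cramer} the roles are reversed, since a non-Gaussian component is removed from a Gaussian. The last step of our construction uses the rounding procedure of Altschuler, Weed and Rigollet \cite{AWR17}.

\subsection{Outline of Paper}
Section \ref{sec:prelim} collects basic estimates. Section \ref{sec:main} states the main theorems and proves the lower bound. Section \ref{sec:brenier} treats the Brenier map and identity covariances. Section \ref{sec:manifold} gives a contrasting lower bound on compact manifolds. The longer proofs are in the Appendix.

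\section{Preliminaries}\label{sec:prelim}
Except in Section \ref{sec:manifold}, the following is in force.
\begin{assumption}\label{ass}
The reference process is \eqref{eq:OU} on $\R^d$, and $\rho,\sigma$ are bounded with compact support.
\end{assumption}
The temperature $T$ is always large. Constants may depend on $\mu,\nu,d$ and on fixed degrees or orders of differentiation, but never on $T$ or $\gamma$. We write $\asymp$ for equality up to such constants and $\|\cdot\|$ for the norm of $L^2(\mu\otimes\nu)$. The symbols $\m$ and $\m_2=N(0,2\Id)$ also denote the corresponding Lebesgue densities.

The plan $\pi^T$ minimizes $H(\pi|\mu\otimes\nu)$ minus a multiple of $\int\ip xy\,d\pi$ over couplings $\pi$. Translating $\mu$ and $\nu$ separately therefore translates $\pi^T$. It also translates the family $(q_\gamma)$, including $q_{\Br}$, and leaves $n_\pm$ unchanged. \emph{From now on $\mu$ and $\nu$ are centered.} Their covariance matrices are $\Sigma_\mu,\Sigma_\nu$, and $\B$ is a closed ball about the origin containing both supports.

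A nonzero polynomial cannot vanish on a set of positive Lebesgue measure. This gives a fact that we use in both Euclidean lower bounds:
\begin{itemize}
\item[(N)] On polynomials in $(x,y)$ of bounded degree, $\|\cdot\|$ is equivalent to the largest absolute coefficient in any fixed basis.
\end{itemize}

\subsection{Rescaling the Midpoint}\label{sec:rescale}
Set
\[
s=\frac1{e^{T/2}-1},\qquad \delta=\sqrt s,\qquad \theta=\frac{1+s}{1+2s}.
\]
The coefficient of $\ip xy$ in $\log r_T(x,y)$ is $e^{T/2}/(e^T-1)=\theta s$. In this section and in the proof of Theorem \ref{thm:main}, we divide both midpoint variables by $\sqrt{1-e^{-T/2}}$. Noising then sends $x$ to $N(\delta x,\Id)$, whose density with respect to $\m$ is
\[
e_x(z)=\exp\big(\delta\ip xz-s|x|^2/2\big).
\]
Put $\bar\rho=\int e_x\,\mu(dx)$, $\bar\sigma=\int e_y\,\nu(dy)$, $K_x=e_x/\bar\rho$ and $K'_y=e_y/\bar\sigma$. In these coordinates $\Gamma_T$ consists of the couplings of $\bar\rho\,\m$ and $\bar\sigma\,\m$, and
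\begin{align}\label{eq:hK}
h_\gamma(x,y)=\int K_x(z)K'_y(w)\,\gamma(dz\,dw).
\end{align}
For $x\in\B$, the logarithms of $e_x(z)$, $\bar\rho(z)$ and $\bar\sigma(z)$ are $O(\delta(1+|z|))$. Each derivative of these functions produces a factor $\delta$. Therefore
\begin{align}\label{eq:K}
|K_x(z)-1|\le C\delta e^{C|z|},\qquad |\partial_x^\alpha K_x(z)|+|\partial_z^\alpha K_x(z)|\le C\delta^{|\alpha|}e^{C|z|},
\end{align}
and the same holds for $K'_y$.

\subsection{Schr\"odinger Bridge}
By the product form of the bridge \cite{Leo14}, $\pi^T=h\,\mu\otimes\nu$ with $h(x,y)=e^{\theta s\ip xy}f(x)g(y)$. We normalize $\int g\,d\nu=1$. The marginal constraints say that
\begin{gather}
f(x)=\frac1{B(sx)},\qquad g(y)=\frac1{A(sy)},\label{eq:fg}\\
\text{where}\quad A(\zeta)=\int e^{\theta\ip\zeta x}f\,d\mu,\qquad B(\xi)=\int e^{\theta\ip\xi y}g\,d\nu.\notag
\end{gather}
We use \eqref{eq:fg} to define $f$, $g$ and $h$ everywhere. The normalization gives $f=1+O(s)$ on $\B$, and then $g=1+O(s)$ on $\B$. Writing $M_\mu,M_\nu$ for the moment generating functions, we obtain
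\begin{align}\label{eq:AB}
A=M_\mu+O(s),\qquad B=M_\nu+O(s)\qquad\text{locally uniformly on }\mathbb C^d.
\end{align}
In particular, $1/A$ and $1/B$ are holomorphic and uniformly bounded on a fixed complex neighborhood of the origin.

\begin{lemma}\label{lem:basic}
Uniformly on $\B\times\B$ and in $\gamma\in\Gamma_T$, the functions $h$ and $h_\gamma$ equal $1+O(\delta)$, and their derivatives of order $j$ are $O(\delta^j)$. Consequently
\begin{align}\label{eq:J}
J_T(\gamma)=(1+O(\delta))\,\|h_\gamma-h\|^2 .
\end{align}
\end{lemma}
\begin{proof}
The marginals of $\gamma$ have uniformly bounded exponential moments of every order. The claims for $h_\gamma$ thus follow from \eqref{eq:hK}, \eqref{eq:K} and Cauchy-Schwarz. Those for $h$ follow from $h=e^{\theta\ip{\delta x}{\delta y}}/(B(sx)A(sy))$. Finally, $J_T(\gamma)=\int(h_\gamma-h)(\log h_\gamma-\log h)\,d(\mu\otimes\nu)$.
\end{proof}

\subsection{Truncated Moments}
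Let $\R_j[z]$ denote the real polynomials on $\R^d$ of degree at most $j$. A linear functional on this space is \textbf{strictly positive} if it is positive on every nonzero nonnegative polynomial. The next lemma is a version of the usual duality for truncated moments.

\begin{lemma}\label{lem:cone}
The strictly positive functionals on $\R_j[z]$ form an open set. Each can be written as $p\mapsto\int p\,\varpi\,d\m_2$ for a polynomial $\varpi$ with $\inf\varpi>0$. Each can also be written as $p\mapsto\int p\,\chi\,dz$ for a nonnegative $\chi\in C_c^\infty(\R^d)$.
\end{lemma}
\begin{proof}
Let $\mathcal K\subset\R_j[z]$ be the closed cone of nonnegative polynomials. Its intersection with a unit sphere is compact. So the strictly positive functionals form an open subset of the dual cone $\mathcal K^*$.

Let $\mathcal C\subset\mathcal K^*$ be the convex cone of functionals $p\mapsto\int p\varpi\,d\m_2$, where $\varpi$ is a nonnegative polynomial of any degree. Suppose that all of them are nonnegative at $p$. Then $\int pq^2\,d\m_2\ge0$ for every polynomial $q$, and by density for every $q\in L^4(\m_2)$. Hence $p\ge0$, and the bipolar theorem gives $\overline{\mathcal C}=\mathcal K^*$.

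A convex set in finite dimension has the same interior as its closure, so $\mathcal C$ contains every strictly positive functional. If $\ell$ is strictly positive, then so is $p\mapsto\ell(p)-c\int p\,d\m_2$ for small $c>0$. This gives the first representation with $\varpi\ge c$. The same duality argument, applied to nonnegative test functions, gives the second.
\end{proof}

\section{The Optimal Rate: $\R^d$ with \eqref{eq:OU} Reference}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there are $c,C>0$ such that for all large $T$,
\[
c\,e^{-n_+T}\le\cE(T)\le C\,e^{-n_-T}.
\]
For such $T$, the value of $\cE(T)$ is unchanged if the infimum is restricted to couplings induced by measurable transport maps.
\end{theorem}

The next theorem shows that the lower bound is never vacuous and that the two bounds usually match. Let $n_\pm(\lambda)$ be the Cram\'er indices of the laws of $\lambda X$ and $\lambda Y$.

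\begin{theorem}\label{thm:index}
Under Assumption \ref{ass}, the following hold.
\begin{enumerate}
\item[(i)] There is $C$ such that $n_+(\lambda)\le C(1+\lambda^{-2})$ for all $\lambda>0$. In particular, $n_+<\infty$.
\item[(ii)] If the diameters of the two supports sum to $\kappa$, then $n_->1/(2\kappa^2)$, in every dimension. Hence $n_\pm(\lambda)\asymp\lambda^{-2}$ as $\lambda\to0$.
\item[(iii)] For each $\lambda_0>0$, we have $n_-(\lambda)=n_+(\lambda)$ for all but finitely many $\lambda\ge\lambda_0$.
\item[(iv)] For every $d\geq1$ and every even $n\ge2$, some pair of marginals with $C_c^\infty$ densities has $n_-=n_+=n$.
\end{enumerate}
\end{theorem}

We prove the lower bound here, since it explains where \eqref{eq:cramer} comes from. The role of $D$ is played by the rescaled midpoint displacement $(z-w)/\delta$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $n=n_+$, and choose $p\ge0$ of degree $n$ with $\cL(p)<0$. We restrict both densities to the subspace $y=-x$. By \eqref{eq:hK},
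\[
F_\gamma(x):=e^{s|x|^2}h_\gamma(x,-x)=\int\exp\Big(s\Big\langle x,\frac{z-w}{\delta}\Big\rangle\Big)\frac{\gamma(dz\,dw)}{\bar\rho(z)\bar\sigma(w)}.
\]
This is the Laplace transform of a positive measure, so $p(s^{-1}\partial)F_\gamma(0)\ge0$.

For the bridge, the identity $s(1-\theta)=s^2/(1+2s)$ gives
\[
F(x):=e^{s|x|^2}h(x,-x)=\Psi_T(sx),\qquad \Psi_T(\xi)=\frac{e^{|\xi|^2/(1+2s)}}{B(\xi)A(-\xi)}.
\]
By \eqref{eq:AB}, $\Psi_T(\xi)\to e^{|\xi|^2}/M_V(\xi)$ together with all derivatives at the origin. Thus $p(s^{-1}\partial)F(0)\to\cL(p)<0$. Subtracting and using the Leibniz rule, we find
\[
\max_{|\alpha|\le n}|\partial^\alpha(h_\gamma-h)(0,0)|\ge c\,s^n\qquad\text{for every }\gamma\in\Gamma_T .
\]
By (N), the Taylor polynomial of $h_\gamma-h$ of degree $2n$ at the origin has norm at least $c's^n=c'\delta^{2n}$. By Lemma \ref{lem:basic}, the Taylor remainder is $O(\delta^{2n+1})$ on $\B\times\B$. Hence $\|h_\gamma-h\|\ge c's^n/2$ for large $T$. Now apply \eqref{eq:J} and $s^2\sim e^{-T}$.
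\end{proof}

\textbf{Uniform computations.} Let $\mu=\nu=\mathrm{Unif}[-\lambda,\lambda]$. The generating function in \eqref{eq:L} is $e^{\xi^2}(\lambda\xi/\sinh\lambda\xi)^2$. Its odd cumulants vanish, and those of orders $2,4,6$ are
\[
2-\tfrac23\lambda^2,\qquad \tfrac4{15}\lambda^4,\qquad -\tfrac{32}{63}\lambda^6 .
\]
For $\lambda=2$ we have $\cL(z^2)<0$, so $n_\pm=2$. For $\lambda=3/2$,
\[
\cL(z^2)=\tfrac12,\qquad\cL(z^4)=\tfrac{21}{10},\qquad\cL(z^6)=\tfrac{87}{14}.
\]
The matrix $(\cL(z^{i+j}))_{0\le i,j\le2}$ is positive definite, and nonnegative polynomials in one variable are sums of squares. So $n_-\ge6$. Since $\cL((z^3-4z)^2)=-181/70$, we conclude that $n_\pm=6$ and $\cE(T)\asymp e^{-6T}$. The remaining entries of the table in the Introduction come from the next section.

\section{The Brenier Map and Identity Covariances}\label{sec:brenier}
Let $\He_\alpha$ be the monic Hermite polynomials orthogonal under $\m$. Put $\mu_\alpha=\int\He_\alpha\,d\mu$ and $\nu_\alpha=\int\He_\alpha\,d\nu$. Let $k$ be the least value of $|\alpha|\ge1$ for which $\mu_\alpha\ne0$ or $\nu_\alpha\ne0$. This is the first order at which a moment of either centered marginal differs from that of $\m$. It is at least $2$, and it is finite because the supports are compact. Define
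\[
\Theta(x,y)=\sum_{\substack{|\alpha|+|\beta|=k\\ \alpha,\beta\ne0}}\frac{|\alpha|\,\nu_{\alpha+\beta}+|\beta|\,\mu_{\alpha+\beta}}{k}\cdot\frac{\He_\alpha(x)\He_\beta(y)}{\alpha!\,\beta!}.
\]

\begin{theorem}\label{thm:brenier}
For centered marginals satisfying Assumption \ref{ass}, $e^{kT}J_T(\Br)\to\|\Theta\|^2$ as $T\to+\infty$. In particular,
\begin{align}\label{eq:brenier2}
\lim_{T\to+\infty}e^{2T}J_T(\Br)=\tfrac14\big\|\Sigma_\mu^{1/2}(\Sigma_\mu+\Sigma_\nu-2\Id)\Sigma_\nu^{1/2}\big\|_{\mathrm{HS}}^2 .
\end{align}
\end{theorem}

The bound $O(e^{-2T})$ seen in the Gaussian example of \cite{Mul26} therefore holds for all marginals covered by Theorem 2 of that paper. For variances $1$ and $\eta^2$, the right side of \eqref{eq:brenier2} is $\eta^2(\eta^2-1)^2/4$, in agreement with the formulas in \cite[Proposition 8]{Mul26}.

\begin{corollary}
Let Assumption \ref{ass} hold. If $\Sigma_\mu+\Sigma_\nu$ has an eigenvalue greater than $2$, then $\cE(T)\asymp J_T(\Br)\asymp e^{-2T}$. If all its eigenvalues are less than $2$, then $J_T(\Br)\asymp e^{-2T}$ while $\cE(T)=O(e^{-4T})$.
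\end{corollary}
\begin{proof}
The functional $\cL$ has mean zero and second moment matrix $2\Id-\Sigma_\mu-\Sigma_\nu$. So $n_+=2$ in the first case and $n_-\ge4$ in the second. In both cases the limit \eqref{eq:brenier2} is positive, because $\Sigma_\mu$ and $\Sigma_\nu$ are invertible.
\end{proof}

Data are often normalized to have identity covariance, which places them on the boundary between these two cases. There the Brenier map has optimal order.

\begin{theorem}\label{thm:white}
Let Assumption \ref{ass} hold with $\Sigma_\mu=\Sigma_\nu=\Id$, so that $k\ge3$. Then
\[
\cE(T)\asymp J_T(\Br)\asymp e^{-kT}.
\]
\end{theorem}

By Lemma \ref{lem:cone}, a smooth compactly supported density can match the moments of $\m$ below order $k$ and differ slightly at order $k$. Together with Theorem \ref{thm:index}(iv), this shows that every integer $n\ge2$ is the optimal exponent of some pair of marginals.

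\section{A Lower Bound on Compact Manifolds}\label{sec:manifold}
The exponents above can be arbitrarily large multiples of the spectral gap, which is $1/2$ for \eqref{eq:OU}. On a compact manifold, a single triple product of eigenfunctions can rule this out.

We use the setting of \cite[Section 4]{Mul26}. Thus $M$ is a compact connected Riemannian manifold without boundary, and the reference is a reversible gradient diffusion with $C^2$ potential, stationary probability $\m$ and spectral gap $\lambda_1$. The definitions of $h$, $h_\gamma$ and $\cE(T)$ are unchanged. Let $\sigma_1$ be the projection of $\sigma$ on the $\lambda_1$-eigenspace of the negative generator.

\begin{proposition}\label{prop:manifold}
Let $\rho,\sigma$ be bounded above and bounded away from zero. Suppose that $\int\sigma_1\psi\psi'\,d\m\ne0$ for eigenfunctions $\psi,\psi'$ with eigenvalues $\lambda_1$ and $\lambda'>3\lambda_1$. Then $\cE(T)\ge c\,e^{-4\lambda_1T}$ for large $T$.
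\end{proposition}

For Brownian motion on $(\R/2\pi\mathbb Z)^d$, the triple product condition holds whenever $\sigma_1\ne0$. Indeed, if the $x_i$-component of $\sigma_1$ is a nonzero multiple of $\cos(x_i-b)$, take $\psi=\cos(x_i-b)$ and $\psi'=\cos2(x_i-b)$.

\begin{proof}
Put $\eta=e^{-\lambda_1T}$ and $\bar r=r_T-1$. The spectral gap and the boundedness of $r_1$ give $\bar r=O(\eta)$ uniformly. By Lemma \ref{lem:scaling} in the Appendix, $h=(1+\bar r)(1+f_1(x))(1+g_1(y))$, where $f_1,g_1=O(\eta)$ and
\[
f_1=1-R_T\sigma+O(\eta^2)=-\eta\sigma_1+o(\eta)\quad\text{in }L^2(\m).
\]
Integrate $h$ against $\psi'(x)\psi(y)\,\m(dx)\m(dy)$. The term $(1+f_1)(1+g_1)$ gives $\int f_1\psi'\,d\m\int g_1\psi\,d\m=o(\eta^2)$. The terms $\bar r$, $\bar rg_1$ and $\bar rf_1g_1$ give $0$, $O(\eta e^{-\lambda'T})$ and $O(\eta^3)$. The remaining term $\bar rf_1$ gives
\[
\eta\int f_1\psi\psi'\,d\m=-\eta^2\int\sigma_1\psi\psi'\,d\m+o(\eta^2).
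\]
By \eqref{eq:hgamma}, the same integral for $h_\gamma$ is $O(e^{-(\lambda'+\lambda_1)T/2})=o(\eta^2)$, uniformly in $\gamma$. Since $\rho,\sigma$ are bounded below, $\|h_\gamma-h\|_{L^1(\mu\otimes\nu)}\ge c\eta^2$. Pinsker's inequality finishes the proof.
\end{proof}

\section{Appendix}

\subsection{Construction of the Midpoint Coupling}
We use the coordinates of Section \ref{sec:rescale}. We first write down a signed density that reproduces the bridge to high order. We then make it essentially positive by adding a term with zero marginals. This second term determines the final error.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $n=n_-$ and $N=4n$.

\textbf{Step 1: a signed density.} Let $\hat f$ and $\hat g$ be the Taylor polynomials of degree $N$ at the origin of $1/B$ and $1/A$. Put $G_T(\xi,\zeta)=\hat f(\xi)\hat g(\zeta)$. By \eqref{eq:fg},
\begin{align}\label{eq:hat}
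\hat f(sx)=f(x)+O(s^{N+1}),\qquad \hat g(sy)=g(y)+O(s^{N+1})\qquad\text{on }\B.
\end{align}
By \eqref{eq:AB}, $G_T=G_\infty+O(s)$ coefficientwise, for a fixed polynomial $G_\infty$ satisfying
\[
G_\infty(\xi,-\xi)=1/M_V(\xi)+O(|\xi|^{N+1}).
\]

The functional $\cL$ is strictly positive on $\R_{n-1}[z]$. By Lemma \ref{lem:cone} it is represented there by $\varpi\,\m_2$, where $\varpi$ is a polynomial with $\inf\varpi>0$. Expanding $\varpi$ in Hermite polynomials gives $\varpi\,\m_2=\Xi(-\partial)\m_2$ for a polynomial $\Xi$. The Laplace transform of this measure is $\Xi(\xi)e^{|\xi|^2}$. Comparison with \eqref{eq:L} shows that $\Xi(\xi)=1/M_V(\xi)+O(|\xi|^n)$.

Every monomial of $\Xi(\xi)-G_\infty(\xi,-\xi)$ therefore has degree at least $n\ge2$. In each monomial, replace exactly one factor $\xi_i$ by $-\zeta_i$. The result is a polynomial $U(\xi,\zeta)$, independent of $T$, such that
\begin{align}\label{eq:U}
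G_\infty(\xi,-\xi)+U(\xi,-\xi)=\Xi(\xi).
\end{align}
Each monomial $\xi^\alpha\zeta^\beta$ of $U$ has $\alpha\ne0$, $\beta\ne0$ and $|\alpha|+|\beta|\ge n$.

Let $\Phi(z,w)$ be the density of a jointly Gaussian pair with marginals $\m$ and cross-covariance $\theta\Id$. Define
\begin{align}\label{eq:gamma0}
\gamma_0=\bar\rho(z)\bar\sigma(w)\,G_T(-\delta\partial_z,-\delta\partial_w)\Phi+U(-\delta\partial_z,-\delta\partial_w)\Phi .
\end{align}

\textbf{Step 2: the endpoint density.} Define $h_{\gamma_0}$ by \eqref{eq:hK}. We have $\delta\partial_ze_x=sx\,e_x$ and $\int e_x(z)e_y(w)\Phi\,dz\,dw=e^{\theta s\ip xy}$. By integration by parts and \eqref{eq:hat}, the first term of \eqref{eq:gamma0} contributes
\[
\hat f(sx)\hat g(sy)\,e^{\theta s\ip xy}=h(x,y)+O(s^{N+1}).
\]
By \eqref{eq:K}, a monomial $\xi^\alpha\zeta^\beta$ of $U$ contributes
\[
\delta^{|\alpha|+|\beta|}\int\partial_z^\alpha K_x(z)\,\partial_w^\beta K'_y(w)\,\Phi\,dz\,dw=O(\delta^{2|\alpha|+2|\beta|})=O(s^n).
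\]
Thus $h_{\gamma_0}=h+O(s^n)$ uniformly on $\B\times\B$.

\textbf{Step 3: the marginals.} The second term of \eqref{eq:gamma0} has both marginals equal to zero, because each monomial of $U$ differentiates in both $z$ and $w$. For the first term, integrate by parts in $w$ and use $\int e_y(w)\Phi(z,w)\,dw=\m(z-\theta\delta y)$. This gives
\[
\int\gamma_0(z,w)\,dw=\bar\rho(z)\int[\hat f(-\delta\partial)\m](z-\theta\delta y)\,\hat g(sy)\,\nu(dy).
\]
By \eqref{eq:hat}, the last integral equals $\Lambda(\delta)+O(s^{N+1})e^{C|z|}\m(z)$, where, for fixed $T$ and $z$,
\[
\Lambda(t)=\int[\hat f(-t\partial)\m](z-\theta ty)\,g(y)\,\nu(dy).
\]
The Taylor series of $\Lambda$ at $t=0$ is obtained from that of $\hat f(\xi)B(\xi)$ by substituting $\xi=-t\partial$ and applying the result to $\m$. Since $\hat fB=1+O(|\xi|^{N+1})$, we have $\Lambda(0)=\m(z)$ and $\Lambda^{(j)}(0)=0$ for $1\le j\le N$.

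Moreover $|\Lambda^{(N+1)}(t)|\le Ce^{C|z|}\m(z)$ on $[0,1]$, as $y$, $g$ and the coefficients of $\hat f$ are bounded. By Taylor's formula, the first marginal of $\gamma_0$ is within $O(\delta^{N+1})$ of $\bar\rho\,\m$ in $L^1$. Symmetrically, the second is within $O(\delta^{N+1})$ of $\bar\sigma\,\m$.

\textbf{Step 4: positivity.} In the variables $S=(z+w)/2$ and $D=(z-w)/\delta$,
\begin{gather*}
\Phi\propto\exp\Big(-\frac{|S|^2}{1+\theta}-\frac{(1+2s)|D|^2}{4}\Big),\\
-\delta\partial_z=-\partial_D-\tfrac\delta2\partial_S,\qquad -\delta\partial_w=\partial_D-\tfrac\delta2\partial_S .
\end{gather*}
Hence $\gamma_0=(\bar\rho\bar\sigma\,p_1+p_2)\Phi$, where $p_1,p_2$ are polynomials in $(S,D)$ with bounded coefficients and degree at most a fixed integer $j_0$. By \eqref{eq:U}, coefficientwise,
\[
p_1+p_2=\frac{\Xi(-\partial_D)\m_2(D)}{\m_2(D)}+O(\delta)=\varpi(D)+O(\delta).
\]
On the set $\Omega=\{|S|+|D|\le\delta^{-1/(2j_0+2)}\}$ we have $\bar\rho\bar\sigma=1+O(\delta(1+|S|+|D|))$. Therefore, on $\Omega$,
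\[
\gamma_0/\Phi=\varpi(D)+O\big(\delta(1+|S|+|D|)^{j_0+1}\big)=\varpi(D)+O(\delta^{1/2})>0 .
\]
Everywhere, $|\gamma_0|\le Ce^{C(|S|+|D|)}\Phi$. Under $\Phi$, the vectors $S$ and $D$ are Gaussian with bounded covariances. So the negative part of $\gamma_0$, which lives outside $\Omega$, has mass smaller than any power of $\delta$. Also, $|\gamma_0|$ has uniformly bounded exponential moments of every order in $(z,w)$.

\textbf{Step 5: rounding.} Let $\mu',\nu'$ be the marginal densities of the positive part $\gamma_0^+$. By Steps 3 and 4, they are within $O(\delta^{N+1})$ of $\bar\rho\,\m$ and $\bar\sigma\,\m$ in $L^1$. Multiply $\gamma_0^+$ by
\[
\min\{1,\bar\rho\,\m/\mu'\}(z)\cdot\min\{1,\bar\sigma\,\m/\nu'\}(w).
\]
This removes mass $O(\delta^{N+1})$ and leaves marginals dominated by $\bar\rho\,\m$ and $\bar\sigma\,\m$. The two marginal deficits have the same mass, which is $O(\delta^{N+1})$. Adding a coupling of the deficits produces $\gamma\in\Gamma_T$ with $|\gamma-\gamma_0|(\R^{2d})=O(\delta^{N+1})$. By Cauchy-Schwarz and \eqref{eq:K},
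\[
|h_\gamma-h_{\gamma_0}|^2\le|\gamma-\gamma_0|(\R^{2d})\int K_x(z)^2K_y'(w)^2\,d(\gamma+|\gamma_0|)=O(\delta^{4n+1}).
\]
With Step 2, $h_\gamma=h+O(s^n)$ on $\B\times\B$. By \eqref{eq:J}, $J_T(\gamma)=O(e^{-nT})$.
\end{proof}

\begin{proof}[Proof of the statement about maps in Theorem \ref{thm:main}]
Fix a large $T$ and $\gamma\in\Gamma_T$. Partition $\R^d$ into cubes $I$ of side $1/j$. On each cube, transport $(\bar\rho\,\m)|_I$ to $\gamma(I\times\cdot)$ by a map, which exists by \cite{Bre91}. The resulting $\gamma_j\in\Gamma_T$ is induced by a map and agrees with $\gamma$ on every set $I\times E$ with $E$ Borel. Hence $\gamma_j\to\gamma$ weakly. The integrand in \eqref{eq:hK} is continuous and bounded in $L^2(\gamma_j)$, so $h_{\gamma_j}\to h_\gamma$ pointwise. Lemma \ref{lem:basic} and dominated convergence give $J_T(\gamma_j)\to J_T(\gamma)$.
\end{proof}

\subsection{The Cram\'er Indices}
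\begin{proof}[Proof of Theorem \ref{thm:index}]
Let $\mathcal N\sim\m$. Let $\cL_t$ be the functional with generating function $e^{t|\xi|^2/2}/M_V(\xi)$, so that $\cL=\cL_2$. By rescaling the variable, $n_\pm(\lambda)$ are the indices of $\cL_t$ at $t=2/\lambda^2$. We denote the latter by $n_\pm[t]$. Comparing generating functions gives, for $t'>t$,
\begin{align}\label{eq:Lt}
\cL_t\big(\E p(\cdot+V)\big)=\E p(\sqrt t\,\mathcal N),\qquad \cL_{t'}(p)=\cL_t\big(\E p(\cdot+\sqrt{t'-t}\,\mathcal N)\big).
\end{align}
Recall that $\E V=0$. With $\kappa$ as in (ii), we have $|V|\le\kappa$.

\textbf{(i)} The entire function $M_1(\zeta)=\E e^{\zeta V_1}$ has exponential type, and $V_1$ is not constant. By Hadamard's factorization theorem, $M_1$ has a zero $\zeta_0\in\mathbb C\setminus\{0\}$.

Suppose that $n_+[t]>2l$, and put $m_j=\cL_t(z_1^j)$. By Jensen's inequality, $\E(z_1+V_1)^{2j}-z_1^{2j}$ is a nonnegative polynomial. So \eqref{eq:Lt} gives $0\le m_{2j}\le\E(\sqrt t\,\mathcal N_1)^{2j}$ for $j\le l$. Positivity on squares gives $m_{2j+1}^2\le m_{2j}m_{2j+2}$ for $j<l$.

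Let $F(\zeta)=\sum_{j\le2l}m_j\zeta^j/j!$. The moduli of its even terms sum to at most $e^{t|\zeta|^2/2}$. The modulus of each odd term is at most $\sqrt2$ times the geometric mean of the moduli of its two neighbors. Hence $|F(\zeta)|\le3e^{t|\zeta|^2/2}$.

The entire function $F(\zeta)M_1(\zeta)-e^{t\zeta^2/2}$ vanishes to order at least $2l+1$ at the origin. At $\zeta_0$ its modulus is at least $e^{-t|\zeta_0|^2/2}$. The Schwarz lemma on the disc of radius $e|\zeta_0|$ yields
\[
e^{-t|\zeta_0|^2/2}\le e^{-(2l+1)}\cdot4\exp\big(te^2|\zeta_0|^2/2+e\kappa|\zeta_0|\big).
\]
Thus $l\le C(1+t)$, which proves (i).

\textbf{(ii)} Let $p\ge0$ be nonzero of degree $n\le1/(2\kappa^2)$, and put $\bar p=\E p(\cdot+\sqrt2\,\mathcal N)$. Then $\bar p(0)>0$ and
\begin{align}\label{eq:neumann}
\cL(p)=\sum_{j\ge0}\big(1-M_V(\partial)\big)^j\bar p(0),
\end{align}
where the sum is finite.

On any line, $p$ is a sum of squares of polynomials $q$ of degree at most $n/2$. The Hermite expansion of $q$ shows that differentiation multiplies its $L^2(N(0,2))$ norm by at most $\sqrt n/2$. By the Leibniz rule and Cauchy-Schwarz, $|\E(q^2)^{(j)}|\le n^{j/2}\,\E q^2$ under $N(0,2)$. Conditioning on the part of $\mathcal N$ orthogonal to a unit vector $a$, we obtain $|\partial_a^j\bar p(0)|\le n^{j/2}\bar p(0)$.

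By Banach's theorem \cite{Ban38}, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. The same bound therefore holds for $\partial_{a_1}\cdots\partial_{a_j}\bar p(0)$ with arbitrary unit vectors $a_i$.

Now $M_V(\partial)-1=\sum_{i\ge2}\E\ip V\partial^i/i!$. So the $j$th term of \eqref{eq:neumann} has modulus at most $(e^b-1-b)^j\bar p(0)$, where $b=\kappa\sqrt n\le1/\sqrt2$. Since $e^b-1-b<1/3$, we get $\cL(p)\ge\bar p(0)/2>0$.

\textbf{(iii)} Let $t<t'$, and let $p\ge0$ be nonzero with $\deg p<n_+[t]$. Put $\tilde p(z)=\E p(z+\sqrt{t'-t}\,\mathcal N)$. This is the $L^1(\m)$ norm of the polynomial $p(z+\sqrt{t'-t}\,\cdot)$, whose top-degree coefficients do not depend on $z$. By equivalence of norms, $\tilde p\ge c>0$. Then \eqref{eq:Lt} gives $\cL_{t'}(p)=\cL_t(\tilde p-c)+c>0$. We have shown that
\[
n_-[t]\le n_+[t]\le n_-[t']\qquad\text{for }t<t'.
\]
So $n_-[\cdot]$ is nondecreasing, and it equals $n_+[\cdot]$ at its points of continuity. It is integer valued and, by (i), has finitely many jumps on each bounded interval.

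\textbf{(iv)} Let $\ell$ be the functional on $\R_n[z]$ that has the moments of $\m$, except that $\ell(z_1^n)=-1$. Put $\hat\ell(\xi)=\sum_{|\alpha|\le n}\ell(z^\alpha)\xi^\alpha/\alpha!$. For small $b>0$, Lemma \ref{lem:cone} provides $\mu,\nu$ with $C_c^\infty$ densities such that
\[
M_\mu(\xi)=e^{|\xi|^2/2}+O(|\xi|^{n+1}),\qquad M_\nu(\xi)=e^{|\xi|^2/2}/\hat\ell(b\xi)+O(|\xi|^{n+1}).
\]
Indeed, the prescribed moments of $\nu$ tend to those of $\m$ as $b\to0$. Then $\cL(p)=\ell(p(b\,\cdot))$ on $\R_n[z]$. This functional is strictly positive on $\R_{n-1}[z]$ and negative at $z_1^n$.
\end{proof}

\subsection{Hermite Expansions}
The first lemma also holds on a compact manifold, with $\B=M$.

\begin{lemma}\label{lem:scaling}
Suppose that $r_T=1+O(\eta)$ on $\B\times\B$, where $\eta=\eta(T)\to0$. Write $h=r_T\,(1+f_1(x))(1+g_1(y))$ with $\int g_1\,d\nu=0$, and put $\omega=\sup_\B|R_T\rho-1|+\sup_\B|R_T\sigma-1|=O(\eta)$. Then, uniformly on $\B$,
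\begin{gather*}
f_1=1-R_T\sigma+O(\eta\omega),\qquad g_1=\int R_T\sigma\,d\mu-R_T\rho+O(\eta\omega),\\
h(x,y)=r_T(x,y)+f_1(x)+g_1(y)+O(\eta\omega).
\end{gather*}
\end{lemma}
\begin{proof}
The first marginal constraint shows that $1/(1+f_1(x))$ is an average of $r_T(x,\cdot)$, so $f_1=O(\eta)$. The second then gives $g_1=O(\eta)$. With $\omega'=\sup_\B|f_1|+\sup_\B|g_1|$, it follows that $h=r_T+f_1+g_1+O(\eta\omega')$. Integrating in $y$ and in $x$ gives
\[
1=R_T\sigma+f_1+O(\eta\omega'),\qquad 1=R_T\rho+\int f_1\,d\mu+g_1+O(\eta\omega').
\]
Hence $\omega'=O(\omega)$, and the claims follow.
\end{proof}

For the rest of the paper we use the original midpoint coordinates of \eqref{eq:hgamma}. Put $\epsilon=e^{-T/4}$, $u=R_{T/2}\rho-1$ and $v=R_{T/2}\sigma-1$. Mehler's formula reads
\[
r_{T/2}(x,z)=\frac{\exp\Big(\frac{2\epsilon\ip xz-\epsilon^2(|x|^2+|z|^2)}{2(1-\epsilon^2)}\Big)}{(1-\epsilon^2)^{d/2}}=\sum_\alpha\epsilon^{|\alpha|}\frac{\He_\alpha(x)\He_\alpha(z)}{\alpha!}.
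\]
By Taylor's formula in $\epsilon$, truncation at degree $j$ leaves an error $O(\epsilon^{j+1})e^{C|z|}$ for $x\in\B$. In particular,
\[
|u(z)|+|v(z)|\le C\epsilon^ke^{C|z|}.
\]
The closed form shows that $1/(1+u)$ and $1/(1+v)$ are at most $C\exp(C|z|+\epsilon^2|z|^2)$. They are thus bounded in each fixed $L^p(\m)$, $p<\infty$, for large $T$. Both marginals of any $\gamma\in\Gamma_T$ are at most $C\m$. We combine these bounds with H\"older's inequality without further comment.

Let $\tilde\gamma$ be the positive measure $\gamma/((1+u(z))(1+v(w)))$, and define
\[
d_{\alpha\beta}(\gamma)=\int\He_\alpha(z)\He_\beta(w)\,d\tilde\gamma-\int\He_\alpha\He_\beta\,d\m .
\]
Inserting Mehler's formula in \eqref{eq:hgamma} gives, uniformly in $\gamma$ and on $\B\times\B$,
\begin{align}\label{eq:exp-gamma}
h_\gamma=r_T+\sum_{|\alpha|+|\beta|\le2k}\epsilon^{|\alpha|+|\beta|}d_{\alpha\beta}(\gamma)\frac{\He_\alpha(x)\He_\beta(y)}{\alpha!\,\beta!}+O(\epsilon^{2k+1}).
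\end{align}
Lemma \ref{lem:scaling}, with $\eta=\epsilon^2$ and $\omega=O(\epsilon^{2k})$, gives
\begin{align}\label{eq:exp-bridge}
h=r_T-\epsilon^{2k}\sum_{|\alpha|=k}\frac{\nu_\alpha\He_\alpha(x)+\mu_\alpha\He_\alpha(y)-\mu_\alpha\nu_\alpha}{\alpha!}+O(\epsilon^{2k+2}).
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:brenier}]
Let $(Z,W)\sim\Br$, so that $W=\nabla\varphi(Z)$ with $\varphi$ convex, and put $\Delta=W-Z$. Talagrand's inequality $\mathbb W_2^2(\cdot,\m)\le2H(\cdot|\m)$ \cite{Tal96} and the bound $H((1+u)\m|\m)\le\int u^2\,d\m$, used also for $v$, give $\E|\Delta|^2=O(\epsilon^{2k})$. For every fixed polynomial $p$, H\"older's inequality then gives
\begin{align}\label{eq:holder}
\E\big[|\Delta|^2|p(Z,W)|\big]\le C\,(\E|\Delta|^2)^{1-1/(2k)}=O(\epsilon^{2k-1}).
\end{align}

Fix $\alpha,\beta\ne0$, and write $a=\He_\alpha$, $b=\He_\beta$. The density $d\tilde\gamma/d\gamma$ equals $1-u(Z)-v(W)$ up to $O(\epsilon^{2k})$ in $L^2(\gamma)$. In the term containing $u(Z)$, replacing $b(W)$ by $b(Z)$ costs $O(\epsilon^{2k})$. So does replacing $a(Z)$ by $a(W)$ in the term containing $v(W)$. Hence
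\[
\int a(z)b(w)\,d\tilde\gamma=\E[a(Z)b(W)]-\int ab\,(u+v)\,d\m+O(\epsilon^{2k}).
\]
Expanding $b(W)$ about $Z$ and using \eqref{eq:holder}, we get
\begin{align}\label{eq:d1}
d_{\alpha\beta}=-\int ab\,v\,d\m+\E\ip{(a\nabla b)(Z)}{\Delta}+O(\epsilon^{2k-1}).
\end{align}

We split $a\nabla b$ into a gradient and a divergence-free part. The polynomial $\dv(\m\,a\nabla b)/\m$ has $\m$-mean zero and top-degree part $-|\beta|z^{\alpha+\beta}$. The operator $\chi\mapsto\dv(\m\nabla\chi)/\m$ multiplies Hermite polynomials of degree $j$ by $-j$. So there is a polynomial
\[
\chi=\frac{|\beta|}{|\alpha|+|\beta|}\,z^{\alpha+\beta}+\text{terms of lower degree}
\]
such that $G=a\nabla b-\nabla\chi$ satisfies $\dv(\m G)=0$.

For large $T$, the map $\nabla\varphi$ has at most linear growth \cite[Proposition 2]{Mul26}. Integration by parts thus gives $\int\ip{G}{\nabla\varphi(z)-z}\,d\m=0$, and so
\[
\E\ip{G(Z)}{\Delta}=\E\Big[\ip{G(Z)}{\Delta}\frac{u(Z)}{1+u(Z)}\Big]=O(\epsilon^{2k}).
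\]
By \eqref{eq:holder}, $\E\ip{\nabla\chi(Z)}{\Delta}$ equals $\E[\chi(W)-\chi(Z)]=\int\chi(v-u)\,d\m$ up to $O(\epsilon^{2k-1})$. Therefore \eqref{eq:d1} becomes
\[
d_{\alpha\beta}=-\int\big((ab-\chi)v+\chi u\big)\,d\m+O(\epsilon^{2k-1}).
\]

The functions $u,v$ are orthogonal to all polynomials of degree less than $k$. For $|\alpha'|=k$, we have $\int z^{\alpha'}u\,d\m=\epsilon^k\mu_{\alpha'}$ and $\int z^{\alpha'}v\,d\m=\epsilon^k\nu_{\alpha'}$. The last integral in the display therefore vanishes if $|\alpha|+|\beta|<k$. It equals $\epsilon^k(|\alpha|\nu_{\alpha+\beta}+|\beta|\mu_{\alpha+\beta})/k$ if $|\alpha|+|\beta|=k$, and it is $O(\epsilon^k)$ otherwise. Since $|\alpha|+|\beta|\geq 2$, \eqref{eq:exp-gamma} and \eqref{eq:exp-bridge} give
\[
h_{\Br}-h=-\epsilon^{2k}\Theta+(\text{a function of }x)+(\text{a function of }y)+O(\epsilon^{2k+1}).
\]
Center both sides in $x$ under $\mu$ and in $y$ under $\nu$. This removes the functions of one variable. It fixes $h_{\Br}-h$ and $\Theta$, since both have zero marginals. Hence $h_{\Br}-h=-\epsilon^{2k}\Theta+O(\epsilon^{2k+1})$, and \eqref{eq:J} gives the first claim.

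If $k=2$, then $\Theta=\frac12\ip{x}{(\Sigma_\mu+\Sigma_\nu-2\Id)y}$, which gives \eqref{eq:brenier2}. If $k\ge3$, both sides of \eqref{eq:brenier2} are zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:white}]
Theorem \ref{thm:brenier} gives $\cE(T)\le J_T(\Br)=O(e^{-kT})$. Suppose that the matching lower bound fails. By \eqref{eq:J}, there are then $\gamma\in\Gamma_T$ with $\|h_\gamma-h\|=o(\epsilon^{2k})$ along a sequence $T\to+\infty$. Apply (N) to the difference of \eqref{eq:exp-gamma} and \eqref{eq:exp-bridge}. Along this sequence,
\begin{align*}
d_{\alpha\beta}&=O(\epsilon^{2k-|\alpha|-|\beta|}) &&\text{if }|\alpha|+|\beta|<k,\\
d_{\alpha\beta}&=-\epsilon^k\big(\nu_\alpha\mathbf 1_{\beta=0}+\mu_\beta\mathbf 1_{\alpha=0}\big)+o(\epsilon^k)&&\text{if }|\alpha|+|\beta|=k.
\end{align*}
If a polynomial $p=\sum c_{\alpha\beta}\He_\alpha(z)\He_\beta(w)$ vanishes on the diagonal $z=w$, then $\int p\,d\tilde\gamma=\sum c_{\alpha\beta}d_{\alpha\beta}$. In particular,
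\[
\int|z-w|^2\,d\tilde\gamma=O(\epsilon^{2k-2}).
\]

By symmetry, assume that $\nu_\alpha\ne0$ for some $|\alpha|=k$. Write $z^\alpha=z_iz_jz^{\alpha'}$, where $|\alpha'|=k-2\ge1$, and take
\[
p(z,w)=(z_i-w_i)(z_j-w_j)\,z^{\alpha'} .
\]
This polynomial is homogeneous of degree $k$. Its only monomial free of $w$ is $z^\alpha$, and it has none free of $z$. Hence $\int p\,d\tilde\gamma=-\epsilon^k\nu_\alpha+o(\epsilon^k)$.

On the other hand, $\tilde\gamma$ is positive and has bounded moments of every order. Since $|p|\le|z-w|^2|z|^{k-2}$, H\"older's inequality gives
\[
\Big|\int p\,d\tilde\gamma\Big|\le C\Big(\int|z-w|^2\,d\tilde\gamma\Big)^{4/5}=O(\epsilon^{8(k-1)/5}).
\]
For $k\ge3$ this is $o(\epsilon^k)$, a contradiction.
\end{proof}

\end{document}
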